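# The Asymptotic Price of Retaining the Studentization Gain under a Fixed Number of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian process (GP) regression with an unknown shared scale, Student-t prediction improves on plug-in Gaussian prediction by order $n^{-2}$ nats. We determine how much outlier protection is compatible with keeping a fixed fraction of this gain over an interval of scales. We assume a known kernel, a bounded signal-to-noise ratio, and fixed numbers of test responses and outliers. Outlier positions are independent of the responses, and their values scale with the data. Let $\gamma$ be the largest variance of the standardized change in prediction caused by deleting as many responses as there are outliers, and assume $\gamma\ge n^{c-2}$ for some $c>0$. The smallest worst-case loss among all predictors that keep the prescribed fraction is asymptotic to $T^2/\{2(1+\gamma)\}$. Here $T$ is a specified clean-data quantile of the largest deletion effect. For Student-t predictors with $n$ degrees of freedom, however fitted, the optimum is larger by the factor $1+\gamma$. If $\gamma$ stays away from zero, keeping the gain raises the optimal loss from $O(1)$ to $(2+o(1))\rho^2\log n$, where $\rho^2=\gamma/(1+\gamma)$.

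## 1 Introduction

A robust predictor gives up some accuracy on clean data to limit its loss on contaminated data. Anonymous (2027) measure the clean-data cost against the *Studentization gain* $\Delta_{n,p}$. This is the advantage of Student-t over plug-in Gaussian prediction of $p$ responses from $n$ observations. They show that density power divergence (DPD) fitting retains a prescribed fraction of the gain when its tuning parameter is small enough. Their theorem does not address the protection obtained in return, and they leave the analysis with outliers open.

We ask how much protection *any* predictor can offer while retaining the gain. The allowance on clean data is only of order $n^{-2}$. The predictor must therefore follow the ordinary one even on some rare samples with very large residuals, and outliers can imitate those samples.

Our results concern a known kernel with bounded signal-to-noise ratio, fixed $p$, and a fixed number of outliers with response-independent positions and scale-equivariant values. They require the influence $\gamma$ to exceed $n^{-2}$ by a power of $n$. Under these conditions we contribute the following.

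- Theorem 1 gives a lower bound for all predictors and a construction that attains it, including the leading constant. It needs no stationarity or spacing assumption.
- Theorem 1 also gives the optimum for robust fitting followed by Studentization. This two-step approach loses a factor $1+\gamma$ relative to a mixture of two Student-t densities.
- Corollary 1 shows that, when $\gamma$ stays away from zero, merely matching the plug-in Gaussian predictor on clean data makes the loss from outliers unbounded in $n$.
- Corollary 2 gives an explicit formula for one outlier.

## 2 Related work

**Premium and protection.** Anscombe (1960) described outlier rejection as insurance with a premium paid on clean data. Guttman and Smith (1969) evaluated particular rules in these terms. Bickel (1983) studied minimax estimation subject to good performance at one point. Our two-point step is a log-loss analogue of the constrained risk inequality of Brown and Low (1996).

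Li (2026) characterizes the tradeoff between clean and contaminated predictive risks for a *given prior* on contamination. It is attained by Bayesian mixtures of the kind used by Box and Tiao (1968). We treat worst-case contamination and evaluate the optimum for dependent observations with unknown scale.

**Predictive densities and influence.** Mukherjee and Johnstone (2015) showed that plug-in densities miss the minimax constant in sparse Gaussian prediction. Our factor $1+\gamma$ is the counterpart of their gap and also comes from hedging. Our deletion statistic follows Cook (1977) and Johnson and Geisser (1983). Robust GP methods such as those of Altamirano et al. (2024) and Ament et al. (2024) come with guarantees for a particular fit, whereas our lower bound covers every fit.

**Proof techniques.** Second moments of planted mixtures are standard in detection theory (Addario-Berry et al., 2010). Choosing a hitting distribution as the mixing law follows Benjamini et al. (1995). Aras et al. (2019) use logarithmic Sobolev inequalities to bound mutual information, as we do in Lemma 4.

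## 3 Preliminaries

### 3.1 GP regression and Studentization

The training responses $y\in\mathbb R^n$ and test responses $y_*\in\mathbb R^p$ come from a centered GP with covariance $k/\tau$ and independent noise of variance $\sigma^2/\tau$. Only $\tau$ is unknown. At $\tau=1$, let $K_y$ be the covariance of $y$, let $K_{X*}$ be the cross-covariance, and let $V_*$ be the covariance of $y_*$ given $y$. Put

$$g=K_y^{-1/2}y,\qquad g_*=V_*^{-1/2}y_*,\qquad B=V_*^{-1/2}K_{X*}^\top K_y^{-1/2}.$$

Then $(g,g_*-Bg)\sim\mathcal N(0,I/\tau)$. Write $s=|g|/\sqrt n$ and $\zeta=g/s$, so that $\zeta$ is uniform on the sphere of radius $\sqrt n$.

The ordinary Studentized predictor of $g_*$ is $q_0=\mathrm{St}_n(Bg,s^2I)$. For fixed $p$, its gain over $\mathcal N(Bg,s^2I)$ is $\Delta_{n,p}\sim p(p+6)/(4n^2)$ (Anonymous, 2027, Appendix C.2).

### 3.2 Outliers and predictive loss

An *outlier mechanism* chooses a set $S$ of at most $m$ indices, independently of the responses. It replaces $y_S$ by a function of $y$ and independent randomness, producing $\tilde y$. We require scale equivariance: multiplying $y$ by $a>0$ multiplies $\tilde y$ by $a$. Shifts by multiples of the sample standard deviation, as in the experiments of Anonymous (2027), are an example. A random $S$ only averages risks, so we take $S$ to be fixed.

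Let $\mathcal T\subseteq(0,\infty)$ be an interval of positive length. The premium and the loss of a predictive density $q$ are

$$\mathcal P(q)=\sup_{\tau\in\mathcal T}\mathbb E_\tau\log\frac{q_0(y_*\mid y)}{q(y_*\mid y)},\qquad 
\mathcal L(q)=\sup_{\tau\in\mathcal T}\ \sup_{\text{mechanisms}}\mathbb E_\tau\log\frac{q_0(y_*\mid y)}{q(y_*\mid\tilde y)}.$$

Retaining a fraction $1-\theta$ of the gain means $\mathcal P(q)\le\theta\Delta_{n,p}$. Define

$$W(\delta)=\inf\{\mathcal L(q):\mathcal P(q)\le\delta\}.$$

Let $W_{\rm St}(\delta)$ be the same infimum over predictors $\mathrm{St}_n(\hat\mu,\hat\Sigma)$ with arbitrary fitted $\hat\mu$ and $\hat\Sigma$. Neither infimum requires the predictor to be equivariant.

### 3.3 Deletion influence

Changing $y_i$ moves $g$ along the unit vector $u_i\propto K_y^{-1/2}e_i$. Let $P_S$ be the orthogonal projection onto $U_S=\mathrm{span}\{u_i:i\in S\}$, and let $P_S^\perp=I-P_S$. Deleting $y_S$ changes the standardized predictive mean by $BP_Sg$. Set

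$$M(g)=\max_{|S|\le m}|BP_Sg|,\qquad \gamma=\max_{|S|\le m}\|BP_S\|^2,\qquad \rho^2=\frac{\gamma}{1+\gamma}.$$

Thus $\rho$ is the largest partial canonical correlation between $y_*$ and $m$ training responses, given the others.

For $Z\sim\mathcal N(0,I_n)$, write $\bar M=\mathbb EM(Z)$ and $\bar F(x)=\Pr(M(Z)>x)$. Define the quantile $T_\alpha$ by $\bar F(T_\alpha)=\alpha$.

## 4 Local deletion and mixture prediction

Let $\ell=\sqrt{\log n}$ and $\alpha=\delta/\gamma$. The construction takes $\tilde g=K_y^{-1/2}\tilde y$ and uses a small constant $\eta$ and a large constant $C_1$. Ties are broken by a fixed ordering of subsets.

### 4.1 Removing gross errors

Choose $\hat d\in\bigcup_{|S|\le m}U_S$ to minimize $|\tilde g-\hat d|$, and put $s_0=|\tilde g-\hat d|/\sqrt n$. Expand $\hat d$ in the vectors $u_i$. Subtract from $\tilde g$ only the terms whose coefficients exceed $C_1\ell s_0$ in absolute value. Call the result $g_1$, and put $s_1=|g_1|/\sqrt n$ and $\zeta_1=g_1/s_1$.

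### 4.2 Locating moderate errors

Join distinct indices $i,j$ when $|\langle u_i,u_j\rangle|>\eta^2$. For unit $v\in\mathbb R^p$, let

$$\psi_j(v)=\mathbb E\max_{|S|\le j}\langle v,BP_SZ\rangle.$$

Flag a connected set $J$ with $|J|\le m$ if, for some unit $v$,

$$\langle v,BP_J\zeta_1\rangle>\psi_{|J|}(v)+\eta\sqrt\gamma\,\ell.$$

Let $N_0$ be the union of the flagged sets. Let $N_{r+1}$ consist of the indices within graph distance $m$ of $N_r$, and define

$$f_r=\max\{|P_F\zeta_1|^2:F\subseteq N_r,\ |F|\le m\}.$$

Take the first $r$ with $f_{r+1}-f_r\le\eta^2\ell^2$, and let $\hat S$ attain $f_r$.

### 4.3 Prediction

Put $q_1=\mathrm{St}_n(Bg_1,s_1^2I)$ and $q_2=\mathrm{St}_n(BP_{\hat S}^\perp g_1,s_1^2I)$. The *mixture predictor* is

$$(1-\pi)q_1+\pi q_2,\qquad \pi=\min\Big\{1,\frac{\alpha\ell^{-6}}{\bar F(M(\zeta_1))}\Big\}.$$

The *switching predictor* uses $q_2$ if $\pi=1$ and $q_1$ otherwise.

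## 5 Optimal predictive performance under outliers

### 5.1 Setup

Fix $p,m\ge1$, $\mathcal T$, and $\kappa,c>0$. The kernel, inputs and noise level may change with $n$. Assume that

$$k(x,x)\le\kappa\sigma^2\ \text{ at all training and test inputs},\qquad cn^{-2}\le\delta\le n^{-c}\gamma. \tag{1}$$

For fixed $\theta\in(0,1]$, the choice $\delta=\theta\Delta_{n,p}$ is allowed whenever $\gamma\ge n^{c'-2}$ for some $c'>0$. The influence measure of Anonymous (2027) satisfies

$$h(X_*)=\sum_i\sigma^2(K_y^{-1})_{ii}|Bu_i|^2\le n\gamma,$$

so $h(X_*)\ge n^{c'-1}$ is sufficient.

Constants $C$ depend only on $p,m,\kappa,c,\mathcal T$, and $n$ is taken large enough.

### 5.2 The cost of retaining the gain

The following bound replaces independence of the observations. Although the maximum is over order $n^m$ sets, the bound does not grow with $n$.

**Lemma 1 (Dimension-free deletion bound).** *Under (1), every unit $v\in\mathbb R^n$ satisfies $\mathbb E\max_{|S|\le m}|\langle P_Sv,Z\rangle|\le C$.*

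**Theorem 1 (Optimal loss at a given premium).** *Under (1), as $n\to\infty$,*

$$W(\delta)\sim\frac{T_{\delta/\gamma}^2}{2(1+\gamma)},\qquad W_{\rm St}(\delta)\sim\frac{T_{\delta/\gamma}^2}{2},$$

*and both have order $\gamma\log n$. The mixture and switching predictors, respectively, have premium at most $\delta$ and attain these values within a factor $1+C\eta+o(1)$.*

In particular, the lower bound on $W_{\rm St}$ applies to the DPD Studentized predictor whenever it retains the gain throughout $\mathcal T$.

**Corollary 1 (Nonvanishing influence).** *Suppose (1) holds and $\liminf\gamma>0$. Then $W(\delta)\sim\rho^2\log(1/\delta)$. For fixed $\theta\in(0,1]$,*

$$W(\theta\Delta_{n,p})\sim2\rho^2\log n,\qquad W_{\rm St}(\theta\Delta_{n,p})\sim\frac{2\rho^2}{1-\rho^2}\log n.$$

*Without the premium constraint, a loss of at most $C$ is attainable.*

**Corollary 2 (One outlier).** *Suppose (1) holds with $m=1$. Let $\gamma_{(1)}\ge\dots\ge\gamma_{(n)}$ be the ordered values of $|Bu_i|^2$. Then*

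$$W(\delta)\sim\frac1{1+\gamma}\max_j\ \gamma_{(j)}\log\frac{j\gamma}{\delta}.$$

## 6 Examples

Take $p=1$ and fixed $\sigma$. With kriging weights $a=K_y^{-1}K_{X*}$, we have $|Bu_i|^2=a_i^2/\{V_*(K_y^{-1})_{ii}\}$.

### 6.1 An expanding grid

Use a fixed radial basis function (RBF) kernel on a grid of fixed spacing. Keep the test input within bounded distance of a training input. The absolute row sums of $K_y$ are bounded, while some entry of $K_ya=K_{X*}$ stays away from zero. Hence $\max_i|a_i|$ and $\gamma$ stay away from zero, and Corollary 1 applies. Every predictor that matches the plug-in Gaussian on clean data loses at least order $\log n$ nats to one outlier in the worst case.

### 6.2 Brownian motion on a bounded interval

Let $k(x,x')=\min(x,x')$, $x_i=i/n$, $x_*=1$ and $m=1$. Differencing $K_ya=K_{X*}$, with $a_0=0$, gives

$$n\sigma^2(a_{i+1}-2a_i+a_{i-1})=a_i\quad(i<n),\qquad a_n+n\sigma^2(a_n-a_{n-1})=1.$$

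Thus $a_i=a_n\sinh(i\lambda)/\sinh(n\lambda)$ with $a_n\sim\lambda\sim1/(\sigma\sqrt n)$. Averaging $\sqrt n$ neighboring responses shows that $V_*$ and $1/(K_y^{-1})_{ii}$ tend uniformly to $\sigma^2$. Therefore $\gamma\sim1/(\sigma^2n)$, and $\gamma_{(j)}$ decays exponentially on the scale $j\asymp\sqrt n$. Corollary 2 gives

$$W(\theta\Delta_{n,1})\sim\frac{3\log n}{2\sigma^2n}.$$

## 7 Conclusion

Under (1), the best protection compatible with the Studentization gain is determined by $\gamma$ and one quantile of a deletion diagnostic. The retained fraction does not affect the leading term. Robust fitting followed by Studentization can be asymptotically optimal precisely when $\gamma\to0$.

The results are asymptotic and do not cover growing $m$ or $p$, learned kernels, or outlier positions chosen after seeing the responses. They also exclude nearly parametric designs with $\gamma\le n^{-2+o(1)}$, which we expect to include a fixed RBF kernel on a bounded, densely sampled domain.

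## A Tools for the proofs

**A.1 Gaussian concentration (Ledoux, 2001).** Let $f$ be $a$-Lipschitz, and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

- For $x\ge0$, $\Pr(f(Z)>\mathbb Ef(Z)+x)\le e^{-x^2/(2a^2)}$.
- The upper $\alpha$- and $\beta$-quantiles of $f(Z)$ differ by at most $a|z_\alpha-z_\beta|$.
- For any law $Q$, $\mathbb E_Qf-\mathbb Ef(Z)\le a\sqrt{2D_{\rm KL}(Q\|\mathcal N(0,I))}$.

**A.2 Logarithmic Sobolev inequality (Gross, 1975).** Under the standard Gaussian law, $\mathrm{Ent}(f):=\mathbb E[f\log(f/\mathbb Ef)]\le\frac12\mathbb E[|\nabla f|^2/f]$ for $f\ge0$.

**A.3 Gaussian comparison (Slepian, 1962).** Increasing the correlations of standard normal variables that are jointly Gaussian makes their maximum stochastically smaller.

**A.4 Divergences.** Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}\le H\le\sqrt{D_{\rm KL}}$, and all three decrease under measurable maps. For bounded $\phi$ and any event $A$,

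$$D_{\rm KL}(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi,\qquad D_{\rm KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2.$$

**A.5 Spherical marginals.** A projection of $\zeta$ of fixed dimension $j$ has density proportional to $(1-|x|^2/n)_+^{(n-j-2)/2}$. Its ratio to the standard Gaussian density is bounded everywhere and tends to one uniformly on $|x|\le C\ell$.

## B Proof of Lemma 1

### B.1 Proof sketch

Cramer's rule bounds each projection by products of correlations along short paths. The squares of these products have a bounded sum.

### B.2 Proof

Let $G_{ij}=\langle u_i,u_j\rangle$. This is $K_y^{-1}$ normalized to have unit diagonal. We have $K_y^{-1}\preceq\sigma^{-2}I$, $V_*\succeq\sigma^2I$, and

$$(K_y^{-1})_{SS}\succeq((K_y)_{SS})^{-1}\succeq\sigma^{-2}(1+|S|\kappa)^{-1}I.$$

Consequently,

$$\sum_jG_{ij}^2\le\|G\|\le1+\kappa,\qquad G_{SS}\succeq\frac{I}{1+|S|\kappa},\qquad \gamma\le\|B\|_F^2\le p\kappa. \tag{2}$$

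Put $b_i=\langle u_i,v\rangle$ and $\xi_i=\langle u_i,Z\rangle$. Then $\sum_ib_i^2\le1+\kappa$ and $\langle P_Sv,Z\rangle=b_S^\top G_{SS}^{-1}\xi_S$.

Each term of the $(i,j)$ cofactor of $G_{SS}$ contains a product along a path from $i$ to $j$. Its other factors have absolute value at most one. Since $\det G_{SS}\ge(1+m\kappa)^{-m}$,

$$\max_{|S|\le m}\langle P_Sv,Z\rangle^2\le C\sum_{r=1}^m\ \sum_{i_1,\dots,i_r}b_{i_1}^2G_{i_1i_2}^2\cdots G_{i_{r-1}i_r}^2\xi_{i_r}^2.$$

By (2), the expectation is at most $C\sum_{r\le m}(1+\kappa)^r$. ∎

### B.3 Consequences

By (2), a vector $d\in U_S$ with $|S|\le2m$ has coefficients at most $C|d|$ in the basis $(u_i)$. Hence $|Bd|\le C\sqrt\gamma|d|$.

A union bound and A.5 give a constant $C_0$ such that, for both $X=Z$ and $X=\zeta$,

$$\Pr\Big(\max_{|S|\le2m}|P_SX|>C_0\ell\Big)\le n^{-2m-10}. \tag{3}$$

Lemma 1, applied to the rows of $B$, gives $\bar M\le C$. A union bound gives $\bar M\le C\sqrt\gamma\ell$. The function $M$ is $\sqrt\gamma$-Lipschitz, and $M(Z)$ dominates a $\mathcal N(0,\gamma)$ variable. Hence

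$$\sqrt\gamma z_\beta\le T_\beta\le\bar M+\sqrt{2\gamma\log(1/\beta)},\qquad |T_\alpha-T_\beta|\le\sqrt\gamma|z_\alpha-z_\beta|. \tag{4}$$

Write $T=T_\alpha$ and $L=\log(1/\alpha)$, where $\alpha=\delta/\gamma$. By (1), $L\asymp\ell^2$. Therefore $T\asymp\sqrt\gamma\ell$, and concentration gives $\bar M\le T+C\sqrt\gamma$.

By passing to subsequences, it suffices to treat two cases: $\gamma\to0$ and $\gamma\to\gamma_\infty>0$. In the second case, (4) and $\bar M\le C$ give

$$T^2/2\sim\gamma L. \tag{5}$$

## C Planting residual patterns

### C.1 Proof sketch

We take the residual pattern responsible for an event in one clean sample and insert it into another. By Lemma 1, the result is little easier to detect than the original event. This gives both the least favorable outliers and a bound on the damage from unflagged sets.

### C.2 The second moment

For $d\in U_S$, let $E_{S,d}=\{z:|P_Sz-d|\le1\}$.

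**Lemma 2.** *Let $S(Z)$ be a measurable choice of at most $m$ indices. Let $\mathcal E$ be an event of positive probability, determined by $Z$, on which $|P_{S(Z)}Z|\le C_0\ell$. Let $w$ be the law of $(S(Z),P_{S(Z)}Z)$ given $\mathcal E$. If $Q$ is the law of $Z$ or of $\zeta$, then $\bar Q=\int Q(\cdot\mid E_{S,d})\,dw$ satisfies*

$$\int(d\bar Q/dQ)^2\,dQ\le e^{C\ell}/\Pr(\mathcal E).$$

*Proof.* The left side equals

$$\iint\frac{Q(E_{S,d}\cap E_{S',d'})}{Q(E_{S,d})Q(E_{S',d'})}\,dw\,dw=\int\frac{\bar Q(E_{S,d})}{Q(E_{S,d})}\,dw.$$

By A.5, the first expression for $\zeta$ is at most a constant times that for $Z$. So take $Q$ Gaussian. Then $Q(E_{S,d})\ge C^{-1}e^{-(|d|+1)^2/2}$.

Let $v=d/|d|$, or any unit vector if $d=0$. On $E_{S,d}$ we have $\langle v,z\rangle\ge|d|-1$. A draw from $\bar Q$ can be placed within distance one of $P_{S(Z)}Z+P_{S(Z)}^\perp Z'$, where $Z$ is conditioned on $\mathcal E$ and $Z'$ is an independent standard Gaussian. Removing the conditioning gives

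$$\bar Q(E_{S,d})\le\frac{\Pr(Y\ge|d|-2)}{\Pr(\mathcal E)},\qquad Y=\max_{|F|\le m}\{\langle P_Fv,Z\rangle+\langle P_F^\perp v,Z'\rangle\}.$$

The variable $Y$ is 1-Lipschitz in $(Z,Z')$. By Lemma 1, $\mathbb EY=\mathbb E\max_F\langle P_Fv,Z-Z'\rangle\le C$. Thus $\Pr(Y\ge|d|-2)\le e^{-(|d|-C)_+^2/2}$. Divide by $Q(E_{S,d})$ and use $|d|\le C_0\ell$. ∎

### C.3 Adding typical influences

**Lemma 3.** *If positive integers satisfy $j_1+\dots+j_r\le m$, then $\sum_i\psi_{j_i}(v)\le\bar M+C\sqrt{\gamma\ell}$ for every unit $v$.*

*Proof.* Apply Lemma 2 to the maximizing set in $\psi_{j_i}(v)$, with $\mathcal E$ the complement of the event in (3). Draw $(S_i,d_i)$ from the resulting laws, independently of each other and of $Z$. By (3) and Cauchy–Schwarz, $\mathbb E\langle v,Bd_i\rangle\ge\psi_{j_i}(v)-\sqrt\gamma$.

Lemma 2 and Jensen's inequality give $D_{\rm KL}(\bar Q\|Q)\le C\ell$. Also, $Z+d_i$ can be coupled to a draw from $\bar Q$ at distance at most $1+|P_{S_i}Z|$. By A.1, every 1-Lipschitz $f$ therefore satisfies

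$$\mathbb Ef(Z+d_i)\le\mathbb Ef(Z)+C\sqrt\ell.$$

Apply this successively to translates of $M/\sqrt\gamma$. This yields $\mathbb EM(Z+\sum_id_i)\le\bar M+C\sqrt{\gamma\ell}$. With $F=\bigcup_iS_i$,

$$M\Big(Z+\sum_id_i\Big)\ge\langle v,BP_FZ\rangle+\sum_i\langle v,Bd_i\rangle.$$

The first term on the right has mean zero, which proves the claim. ∎

## D Proof of the lower bounds in Theorem 1

### D.1 Proof sketch

Knowing that $\tau\in\mathcal T$ is worth only $O(n^{-2})$ on average. A small premium therefore forces $q$ to be close to $q_0$ on clean data. Lemma 2 transfers this closeness to a contaminated sample on which $q_0$ is badly centered.

### D.2 Averaging over the scale

Fix a compactly supported prior on $\mathcal T$ under which $-\frac12\log\tau$ has a density $\varpi$ with smooth square root. Its Fisher information $I_\varpi$ is finite. Expectations in this appendix include this prior. Let $q^\varpi$ be the Bayes predictive density.

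**Lemma 4.** $\displaystyle \mathbb ED_{\rm KL}(q^\varpi\|q_0)\le\frac{pI_\varpi}{2(n-2)(n+p-2)}.$

*Proof.* Let $\varpi_N$ be the marginal density of the log norm of a $\mathcal N(0,I_N/\tau)$ vector. It is a convolution of $\varpi$, so its Fisher information is at most $I_\varpi$. Polar coordinates give

$$\frac{q^\varpi}{q_0}=\frac{\varpi_{n+p}(\log|g|+\xi)}{\varpi_n(\log|g|)},\qquad \xi=\frac12\log\Big(1+\frac{|g_*-Bg|^2}{|g|^2}\Big).$$

Under $q_0$, the variable $\xi$ has the law of $F(X)=\log(|X|/|X_{1:n}|)$ with $X\sim\mathcal N(0,I_{n+p})$. Since $q^\varpi$ integrates to one, $\varpi_n(r)=\mathbb E\varpi_{n+p}(r+F(X))$. By A.2,

$$\mathbb ED_{\rm KL}(q^\varpi\|q_0)=\int\mathrm{Ent}\big(\varpi_{n+p}(r+F)\big)\,dr\le\tfrac12I_\varpi\,\mathbb E|\nabla F|^2.$$

Finally, $|\nabla F|^2=|X_{1:n}|^{-2}-|X|^{-2}$ has mean $(n-2)^{-1}-(n+p-2)^{-1}$. ∎

### D.3 A two-point inequality

**Lemma 5.** *Let $0<x=O(\ell)$ and $P_0=\mathrm{St}_n(0,1)$. Let $P_1$ be within total variation $o(x\wedge1)$ of $\mathrm{St}_{n'}(x,\varsigma^2)$, where $n-m\le n'\le n$ and $\varsigma=O(1)$. If $H^2(P_0,Q)\le\epsilon=o(x^2\wedge1)$, then*

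$$D_{\rm KL}(P_1\|Q)\ge(1-o(1))\min\{x^2/2,\log(1/\epsilon)\}.$$

*If $Q$ is Student-t with $n$ degrees of freedom, the minimum can be replaced by $x^2/2$.*

*Proof.* Pass to a subsequence on which $x$ diverges or stays bounded.

Suppose $x\to\infty$, and let $A=(x-\sqrt x,\infty)$. Then

$$P_1(A)\to1,\qquad P_0(A)\le e^{-(1-o(1))x^2/2},\qquad Q(A)\le2P_0(A)+2\epsilon.$$

The first claim follows from A.4. If $Q$ is Student-t, then $H(P_0,Q)\to0$ forces its location to zero and its scale to one. Thus $Q(A)\le e^{-(1-o(1))x^2/2}$, which gives the second claim.

Suppose $x$ is bounded, and let $\chi$ clip its argument to $[-K,K]$. For $t\sim\mathrm{St}_{n'}(0,1)$, symmetry gives

$$\mathbb E\chi(x+\varsigma t)=\int_0^x\Pr(|u+\varsigma t|<K)\,du.$$

Hence $\mathbb E_{P_1}[x\chi]\ge(1-e_K-o(1))x^2$, where $e_K\to0$ as $K\to\infty$.

The law of $\chi$ under $P_0$ is symmetric and has density $1+o(1)$ relative to its law under $\mathcal N(0,1)$. Therefore

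$$\mathbb E_{P_0}e^{x\chi}-1=\mathbb E_{P_0}[\cosh(x\chi)-1]\le(1+o(1))(e^{x^2/2}-1).$$

Replacing $P_0$ by $Q$ changes this by $O_K(x\sqrt\epsilon)=o(x^2)$. Apply A.4 with $\phi=x\chi$, and let $K\to\infty$. This gives $(1-o(1))x^2/2$ for every $Q$. ∎

### D.4 Construction of the outliers

Suppose $\mathcal P(q)\le\delta$. Lemma 4 gives $\mathbb ED_{\rm KL}(q^\varpi\|q)\le\delta+Cn^{-2}$. By the Hellinger triangle inequality, $D(g)=H^2(q_0(\cdot\mid g),q(\cdot\mid g))$ satisfies $\mathbb ED\le C\delta$.

Fix a small $\eta>0$. We will choose $\beta\ge\alpha$ with $\log(1/\beta)\asymp\ell^2$, and we put $\epsilon=n^\eta\delta/\beta$. Apply Lemma 2 to the maximizing set in $M$, with

$$\mathcal E=\{M(Z)>T_\beta\}\cap\Big\{\max_{|S|\le m}|P_SZ|\le C_0\ell\Big\}.$$

By (3), $\Pr(\mathcal E)\ge\beta/2$. The Cauchy–Schwarz and Markov inequalities give

$$\int\Pr(D>\epsilon\mid\zeta\in E_{S,d})\,dw\le\Big(\frac{e^{C\ell}}{\beta}\cdot\frac{C\delta}{\epsilon}\Big)^{1/2}\to0.$$

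We can therefore fix $(S,d)$ with

$$|Bd|>T_\beta,\qquad |d|\le C_0\ell,\qquad \Pr(D>\epsilon\mid\zeta\in E_{S,d})\to0.$$

The mechanism independently draws $a$ from the law of $P_S\zeta$ given $\zeta\in E_{S,d}$. It then reports

$$\tilde g=P_S^\perp g+\tilde s\,a,\qquad \tilde s=\frac{|P_S^\perp g|}{\sqrt{n-|a|^2}}.$$

This is equivariant and changes only $y_S$. Moreover, $|\tilde g|=\sqrt n\,\tilde s$, and $\tilde g/\tilde s$ has the law of $\zeta$ given $E_{S,d}$.

Both $\log s$ and $\log\tilde s$ equal $-\frac12\log\tau+o_P(1)$. The remainders and directions are jointly independent of $\tau$. Translation of $\varpi$ is continuous in $L^1$, so the law of $\tilde g$ is within total variation $o(1)$ of the law of $g$ given $\zeta\in E_{S,d}$. Thus $\Pr(D(\tilde g)>\epsilon)\to0$.

### D.5 The resulting loss

Let $q^\varpi_{-S}$ be the Bayes predictor based on $P_S^\perp g$. Its Bayes risk is at least that of $q^\varpi$. Since $\tilde g$ depends only on $P_S^\perp g$ and independent randomness, Lemma 4 gives

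$$\mathcal L(q)\ge\mathbb ED_{\rm KL}\big(q^\varpi_{-S}\,\|\,q(\cdot\mid\tilde g)\big)-Cn^{-2}.$$

Apply Lemma 4 to the model without $y_S$. With probability tending to one, $q^\varpi_{-S}$ is within total variation $(\log n)/n=o(\sqrt\gamma)$ of

$$\mathrm{St}_{n-|S|}\Big(BP_S^\perp g,\ \frac{|P_S^\perp g|^2}{n-|S|}(I+BP_SB^\top)\Big).$$

Center at $B\tilde g$, divide by $\tilde s$, and project onto the direction of $-Ba$. This gives the setting of Lemma 5 with $x=|Ba|\ge T_\beta-\sqrt\gamma$. That lemma holds along all sequences, and hence uniformly on the event just described. Provided $\epsilon=o(\gamma)$, we obtain

$$\mathcal L(q)\ge(1-o(1))\min\{T_\beta^2/2,\log(1/\epsilon)\}.$$

The second term of the minimum is absent for predictors in the Student-t class.

**If $\gamma\to0$ or $q$ is in the Student-t class,** choose $\beta=n^{2\eta}\alpha$. Then $\epsilon=n^{-\eta}\gamma$, and (4) gives $T_\beta\ge(1-C\eta)T$. When $\gamma\to0$, also $\log(1/\epsilon)\gg T^2$. Hence $\mathcal L(q)\ge(1-C\eta-o(1))T^2/2$.

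**If $\gamma\to\gamma_\infty>0$ and $q$ is arbitrary,** choose $\beta=\alpha^{1/(1+\gamma)}$. Then $T_\beta^2/2\ge(1-o(1))\rho^2L$ and $\log(1/\epsilon)=\rho^2L-\eta\log n-O(1)$. By (5), $\rho^2L\sim T^2/\{2(1+\gamma)\}$.

Letting $\eta\to0$ proves both lower bounds. ∎

## E Proof of the upper bounds in Theorem 1

### E.1 Proof sketch

Removing gross errors leaves a shift of size $O(\ell)$ on the true outlier set. Local deletion then leaves only unflagged components, whose total effect is bounded by Lemma 3. The mixture weight trades the remaining error of $q_1$ against the premium.

### E.2 Reduction to moderate errors

Both predictors are equivariant. Also, $(g_*-Bg)/s\sim\mathrm{St}_n(0,I)$ is independent of $\zeta$. We may therefore set $g=\zeta$ and compute the excess risk as $\mathbb ED_{\rm KL}(q_0(\cdot\mid\zeta)\|q(\cdot\mid\tilde g))$.

We use the inequality

$$D_{\rm KL}\big(\mathrm{St}_n(0,I)\,\|\,\mathrm{St}_n(e,b^2I)\big)\le\frac{n+p}{2n}\frac{|e|^2}{b^2}+C(1+b^{-2})\log^2b. \tag{6}$$

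To prove it, let $f(t)=\frac{n+p}2\log(1+|t|^2/n)$ and $t\sim\mathrm{St}_n(0,I)$. The bound $\nabla^2f\preceq\frac{n+p}nI$ and symmetry give the location term. The function $\lambda\mapsto\mathbb Ef(e^\lambda t)-p\lambda$ is minimized at zero and has second derivative at most $Ce^{2\lambda}$. This gives the scale term.

Let $\mathcal G$ be the complement of the event in (3) for $\zeta$. We always have $s_0\le1$, $s_0\le s_1\le2s_0$, and

$$s_0^2\ge\min_{|F|=2m}|P_F^\perp\zeta|^2/n.$$

Each variable in the minimum is $\mathrm{Beta}(n/2-m,m)$, so $\mathbb Es_0^{-8}\le Cn^{2m}$. By (6) and convexity, the divergence is at most $Cns_0^{-4}$. Cauchy–Schwarz shows that $\mathcal G^c$ contributes $O(n^{-4})$, uniformly over mechanisms.

On $\mathcal G$, write $\tilde g-\hat d=\zeta+e$. The vector $e$ involves at most $2m$ of the $u_i$. The inequality $|\zeta+e|\le|\zeta|$ gives $|e|\le2C_0\ell$, and hence $s_0\ge1/2$. The coefficients of $\hat d$ outside the true set $S$ are thus $O(\ell)$. For large $C_1$, none of them is subtracted. Consequently,

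$$g_1=\zeta+d,\qquad d\in U_S,\qquad |d|\le C\ell,\qquad s_1=1+O(\ell^2/n). \tag{7}$$

### E.3 The premium

On clean data in $\mathcal G$, equation (7) holds with $S=\emptyset$, so $q_1=q_0$. By (6) and convexity, the divergence of either predictor is at most $C\pi\gamma\ell^2$.

The direction and norm of $Z$ are independent, and $\Pr(|Z|\ge\sqrt n)\ge1/C$. Hence $\Pr(\bar F(M(\zeta))\le u)\le Cu$. Integrating gives $\mathbb E\pi\le C\alpha\ell^{-4}$. The premium is therefore at most $C\delta\ell^{-2}+Cn^{-4}\le\delta$.

### E.4 The error after local deletion

By (2), the graph has degree at most $(1+\kappa)/\eta^4$. Disjoint, nonadjacent sets $F,F'$ of size at most $m$ satisfy

$$\|P_FP_{F'}\|\le C\eta^2. \tag{8}$$

On $\mathcal G$, every $f_r$ is at most $C\ell^2$. The stopping index is thus at most $r_\eta=C/\eta^2$. Let $N$ be the deterministic set of indices within distance $m(r_\eta+2)$ of $S$. Its size is bounded in $n$.

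With probability tending to one, uniformly in $S$, both of the following hold:

1. $|P_N\zeta|\le\sqrt\ell$.
2. $\langle v,BP_J\zeta\rangle\le\psi_{|J|}(v)+\frac12\eta\sqrt\gamma\ell$ for all unit $v$ and all $|J|\le m$.

The first is Markov's inequality. For the second, apply A.1 on a fixed finite net of $v$ and use $|Z|/\sqrt n\to1$ in probability. Both sides are $C\sqrt\gamma\ell$-Lipschitz in $v$ on $\mathcal G$, which extends the bound to all $v$.

Work on these events and $\mathcal G$. By item 2, (7) and (8), every flagged set meets or is adjacent to $S$ when $\eta$ is small. Hence $N_{r+1}\subseteq N$ at the stopping index $r$.

Let $S_1$ be the union of the connected components of $S$ that meet or are adjacent to $N_r$. Let $S_2=S\setminus S_1$, and split $d=d_1+d_2$ accordingly. Then $S_1\subseteq N_{r+1}$, while $S_2$ is disjoint from and nonadjacent to $S_1\cup\hat S$. Item 1, (7) and (8) give

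$$P_{S_1}\zeta_1=d_1+O(\eta^2\ell),\qquad P_{\hat S}\zeta_1=P_{\hat S}d_1+O(\eta^2\ell).$$

The stopping rule implies $|d_1|^2-|P_{\hat S}d_1|^2\le C\eta^2\ell^2$. Thus $|d_1-P_{\hat S}g_1|\le C\eta\ell$.

Each component $J$ of $S_2$ is unflagged. Its part $d_J$ of $d$ satisfies $d_J=P_J\zeta_1+O(\eta^2\ell)$. Summing the flagging thresholds and applying Lemma 3 gives $|Bd_2|\le\bar M+C\eta\sqrt\gamma\ell$. With the first observation of B.3, we conclude that

$$x_2:=|B(d-P_{\hat S}g_1)|\le\bar M+C\eta\sqrt\gamma\ell. \tag{9}$$

### E.5 The loss

Let $x_1=|Bd|$. By (1), (6) and (7), on $\mathcal G$,

$$D_j:=D_{\rm KL}(q_0(\cdot\mid\zeta)\|q_j)\le x_j^2/2+o(\gamma\ell^2)\le C\gamma\ell^2,\qquad j=1,2.$$

Failure of item 1 or 2 within $\mathcal G$ therefore contributes $o(T^2)$. On the remaining event, (9) holds, and so does

$$M(\zeta_1)\ge|BP_S\zeta_1|\ge x_1-o(\sqrt\gamma\ell).$$

If $\pi<1$, then $M(\zeta_1)<T_{\alpha\ell^{-6}}=(1+o(1))T$ by (4), so $x_1\le(1+o(1))T$. Equation (9) gives $x_2\le(1+C\eta)T$. By convexity, both predictors have loss at most $(1+C\eta+o(1))T^2/2$. This proves the bound for $W_{\rm St}$, and the bound for $W$ when $\gamma\to0$.

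Suppose now that $\gamma\to\gamma_\infty>0$. Since $\bar M\le C$, we have $D_2\le C\eta^2\ell^2$. By A.1,

$$\log(1/\pi)\le\big(L-x_1^2/(2\gamma)\big)_++o(\ell^2).$$

The divergence of the mixture is at most $D_1+D_2$ by convexity. It is also at most $D_2+\log(1/\pi)$, because the mixture dominates $\pi q_2$. Hence it is at most

$$\min\Big\{\frac{x_1^2}2,\Big(L-\frac{x_1^2}{2\gamma}\Big)_+\Big\}+C\eta\ell^2\le\frac{\gamma}{1+\gamma}L+C\eta\ell^2.$$

By (5), this is the required bound. Letting $\eta\to0$ completes the proof of Theorem 1. ∎

## F Proofs of the corollaries

**Corollary 1.** The formulas follow from Theorem 1, (5), and $\Delta_{n,p}\asymp n^{-2}$. For the last claim, use the predictor $\mathrm{St}_n(0,s_0^2I)$. By (6), its divergence on $\mathcal G$ is at most $C(1+|B\zeta|^2)$, whose mean is bounded by (2). The contribution of $\mathcal G^c$ is bounded as in E.2. ∎

**Corollary 2.** Here $M(Z)=\max_i|Bu_i|\,|\langle u_i,Z\rangle|$. Put $\Psi=\max_j\gamma_{(j)}\log(j/\alpha)$. For fixed $\eta>0$ and large $n$,

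$$\Pr\big(M(Z)^2>2(1+\eta)\Psi\big)\le\sum_j(\alpha/j)^{1+\eta}\le\alpha.$$

Thus $T^2/2\le(1+\eta)\Psi$.

Conversely, let $j$ attain $\Psi$. The graph of Section 4.2 has bounded degree. Among the $j$ most influential indices, we can therefore select $j'\ge c_\eta j$ whose pairwise correlations are at most $\eta^2$. By A.3, the maximum of their $\langle u_i,Z\rangle$ stochastically dominates

$$\eta X_0+\sqrt{1-\eta^2}\max_{1\le i\le j'}X_i,$$

where the $X_i$ are independent standard normals. For $x^2=2(1-\eta)\log(j/\alpha)$,

$$\Pr\Big(X_0\ge0,\ \max_{1\le i\le j'}X_i>x\Big)\ge\tfrac14\min\{1,j'(1-\Phi(x))\}>\alpha$$

for large $n$. Hence $T^2/2\ge(1-\eta^2)(1-\eta)\Psi$. Let $\eta\to0$ and apply Theorem 1. ∎
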